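# Minimax Kernel-Target Alignment Bounds for Online Kernel Learning on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an online learner that stores $B$ examples can predict when only the kernel-target alignment $\rho$ of the sequence is constrained. Earlier online bounds use a trace-normalized alignment $\mathcal A_T$, and they can be trivial even when $\rho\to1$. We prove that the minimax expected cumulative hinge loss is

$$(1-\rho)T+\Theta\Big(\min\Big\{\rho T,\ T\sqrt{\rho(1-\rho)/B}+\big(\rho(1-\rho)T^2\big)^{1/3}\Big\}\Big),$$

up to an additive $O(\ln^4T)$, uniformly in $\rho$, $B$ and $T$. The minimax number of mistakes is half of this. Our algorithm makes $B$ kernel evaluations per round, has no learning rate, and needs no margin, norm bound or eigenvalue decay. Randomization is essential: a deterministic learner with budget $o(\sqrt T)$ can be made to err in every round while $\rho\to1$. We extend the bounds to centered alignment, where the lower bound holds for the Gaussian kernel.

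## 1 Introduction

In round $t=1,\ldots,T$, an online kernel classifier sees $\mathbf x_t\in\mathbb R^d$ and outputs $p_t\in\mathbb R$. It then learns $y_t\in\{-1,1\}$ and pays the hinge loss $\max\{0,1-y_tp_t\}$. A budgeted classifier keeps at most $B$ past examples. Let $\mathbf K_T$ be the matrix of the kernel $\kappa$ on the sequence, and let $\mathbf Y$ be the label vector. Liao and Li (2021) and Li and Liao (2023) bounded the regret of budgeted classifiers in terms of

$$\mathcal A_T=\operatorname{tr}\mathbf K_T-\tfrac1T\mathbf Y^\top\mathbf K_T\mathbf Y,$$

which they call kernel alignment.

The alignment commonly used to select kernels is a different quantity. It is the cosine between $\mathbf K_T$ and $\mathbf Y\mathbf Y^\top$ (Cristianini et al. 2001),

$$\rho_T=\frac{\mathbf Y^\top\mathbf K_T\mathbf Y}{T\,\|\mathbf K_T\|_F}\in[0,1],$$

or its centered version (Cortes, Mohri and Rostamizadeh 2012).

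If $\kappa(\mathbf x,\mathbf x)=1$, then $\|\mathbf K_T\|_F\le T$, so $(1-\rho_T)T\le\mathcal A_T$. The gap can be extreme. Let the off-diagonal entries of $\mathbf K_T$ be $\lambda y_\tau y_t$, with $T^{-1/2}\ll\lambda\ll1/B$. Then $\rho_T\to1$, while $\mathcal A_T=(1-o(1))T$. Every hypothesis of norm $O(\sqrt B)$ has loss at least $T-O(\sqrt{B(T+\lambda T^2)})=(1-o(1))T$. All earlier bounds in Table 1 are therefore trivial on this sequence. This leads us to ask:

*How much loss must a learner with budget $B$ pay on a sequence about which nothing is known except its kernel-target alignment?*

We answer this with an algorithm, the Reservoir Perceptron with Betting (RPB), and a matching lower bound. Put $Q=\rho T$ and $A=(1-\rho)T$. The answer has three terms:

- $A$, with coefficient exactly one, is the loss due to misalignment.
- $\sqrt{AQ/B}$ is the cost of the budget.
- $(AQ)^{1/3}$ is the cost of learning, paid even with unlimited memory.

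Thus $O(1/\varepsilon^2)$ stored examples give a long-run mistake rate of at most $(1-\rho)/2+\varepsilon$, however small the margin is.

| Algorithm | Guarantee | Cost per round |
|---|---|---|
| POMDR (Li and Liao 2023) | loss $L_T(g)+O(U\sqrt{\mathcal A_T}+U\sqrt{T\mathcal A_T/B})$ | $O(dB)$ |
| M-OMD-H (Li and Liao 2024) | expected loss $L_T(g)+\tilde O(U\sqrt B+U\mathcal A_T/\sqrt B)$ | $O(dB)$ |
| Ahpatron (Liao et al. 2024) | mistakes $L_T(g)+O(U\sqrt B+UL_T(g)/\sqrt B)$, for $U\le\sqrt B/4$ | $O(dB+B^2)$ |
| **RPB** | expected loss $A+O(\sqrt{AQ/B}+(AQ)^{1/3}+\ln^4T)$ | $O(dB)$ |
| **Lower bound** | expected loss $A+\Omega(\min\{Q,\sqrt{AQ/B}+(AQ)^{1/3}\})-2$ | unrestricted |

*Table 1: Bounds without eigenvalue assumptions. $L_T(g)$ is the cumulative hinge loss of any hypothesis $g$ of norm at most $U$.*

## 2 Related Work

Cristianini et al. (2001) related alignment to the error of the Parzen window classifier. Cortes, Mohri and Rostamizadeh (2012) noted an error in that proof and showed that high centered alignment implies the existence of good predictors. Balcan and Blum (2006) studied prediction from random landmarks under margin conditions. These results concern i.i.d. data. We know of no earlier bound for arbitrary sequences with a budget independent of $T$ that assumes only a large $\rho_T$.

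The Forgetron (Dekel, Shalev-Shwartz and Singer 2008), the randomized budget Perceptron (Cavallanti, Cesa-Bianchi and Gentile 2007) and the earlier algorithms in Table 1 compete with hypotheses of norm $O(\sqrt B)$. The closest result is that of Liao et al. (2024). They also prove $\min_gL_T(g)\le\mathcal A_T$ when $\kappa(\mathbf x,\mathbf x)=1$ and $U\ge1$, and so obtain a mistake bound in $\mathcal A_T$. When a hypothesis of small norm has small loss, these bounds can be better than ours.

RPB uses two known tools. One is reservoir sampling (Vitter 1985), which Li and Liao (2024) used for gradient estimates and Ben-Eliezer and Yogev (2020) analyzed on adaptive streams by martingales. The other is the scale-invariant potential of Kotłowski (2017), which builds on McMahan and Orabona (2014). Learning a scalar multiplier separately from a direction follows Cutkosky and Orabona (2018).

Orthogonal instances appear in the lower bounds of Dekel et al. (2008) and of Cesa-Bianchi, Mansour and Shamir (2015). We follow such instances with a second phase that makes them count towards the alignment.

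## 3 Problem Setting

Let $T\ge2$, let $\kappa$ be any positive semidefinite kernel, and write $\phi_t=\kappa(\mathbf x_t,\cdot)$. The sequence is fixed before play. An alignment with zero denominator is defined to be zero.

A *learner with budget $B\ge1$* holds a set $S_t$ of at most $B$ past examples, with $S_1=\emptyset$. In round $t$ it may evaluate $\kappa$ on any pair from $S_t\cup\{t\}$, and it has no other access to the instances. After seeing $y_t$, it chooses $S_{t+1}\subseteq S_t\cup\{t\}$. Its computation and other memory are unrestricted. This model includes the algorithms in Table 1, but not random-feature methods.

Let $\hat L_T=\sum_t\max\{0,1-y_tp_t\}$. We study the smallest worst-case value of $\mathbb E\hat L_T$ over all kernels and sequences with $\rho_T\ge\rho$.

A random label whose mean is $p_t$ clipped to $[-1,1]$ is wrong with probability at most half the hinge loss. Conversely, a prediction in $\{-1,1\}$ has hinge loss equal to twice its error. So the minimax expected number of mistakes is exactly half the minimax loss.

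Define

$$\Psi(\rho)=T\sqrt{\rho(1-\rho)/B}+\big(\rho(1-\rho)T^2\big)^{1/3}=\sqrt{AQ/B}+(AQ)^{1/3}.$$

The letter $C$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## 4 Algorithm

RPB computes a score from a reservoir and converts it to a prediction by betting. Round $t$ is *active* if $y_tp_t<1$. Let $c_t$ indicate this event, and let $M_t=\sum_{\tau\le t}c_\tau$. The state changes only in active rounds.

### 4.1 The Reservoir

A *slot* holds one example. When offered its $j$-th example, it overwrites its content with probability $1/j$. RPB offers every active example to $B$ slots with independent coins. If they currently hold the indices $r^1,\ldots,r^B$, the score is

$$s_t=\frac{M_{t-1}}B\sum_{i=1}^By_{r^i}\,\kappa(\mathbf x_{r^i},\mathbf x_t).\tag{1}$$

The score is zero while the slots are empty.

### 4.2 Betting

The right multiplier for the score depends on $\|\mathbf K_T\|_F$, which is unknown. Put $\Phi(G,V)=\exp(G^2/(4V))$, with $\Phi(0,0)=1$, and

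$$\operatorname{Bet}(G,V,s)=\frac{\Phi(G+s,V+s^2)-\Phi(G-s,V+s^2)}{2T}.$$

**Algorithm 1: RPB**

Input: $B$ and $T$. Start with empty slots and $G=V=0$. For $t=1,\ldots,T$:

1. Receive $\mathbf x_t$ and compute $s_t$ by (1).
2. Predict $p_t=\operatorname{Bet}(G,V,s_t)$ and receive $y_t$.
3. If $y_tp_t<1$, add $y_ts_t$ to $G$, add $s_t^2$ to $V$, and offer $(\mathbf x_t,y_t)$ to every slot.

Multiplying $\kappa$ by a positive number does not change the predictions.

## 5 Main Results

The complete proofs are in the appendix.

### 5.1 Loss Bound

**Theorem 1 (Upper bound).** *For every kernel, every sequence, every $B\ge1$ and every $\rho\in[0,\rho_T]$, RPB satisfies*

$$\mathbb E\hat L_T\le(1-\rho)T+C\min\{\rho T,\Psi(\rho)\}+C\ln^4T.$$

Norm-based analyses measure the sampling error in the Hilbert norm, which can be far larger than the signal here. We measure it only on the examples of the sequence. Its variance is then governed by the rows of $\mathbf K_T$ that belong to active rounds.

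The difficulty is that the active set depends on the sampling error. Lemma 3 introduces one slack variable that controls both this dependence and the size of the active rows. The same slack appears with a negative sign in the loss bound. This is how the coefficient of $(1-\rho)T$ stays equal to one.

### 5.2 Lower Bounds

**Theorem 2 (Lower bound).** *For every $\rho\in[0,1]$ and every randomized learner with budget $B$, some sequence for the linear kernel has $\rho_T\ge\rho$ and*

$$\mathbb E\hat L_T\ge(1-\rho)T+\tfrac1{48}\min\{\rho T,\Psi(\rho)\}-2.$$

Theorems 1 and 2 give the minimax value in the abstract. For $\rho\ge1/2$ it equals

$$A+\Theta\big(\sqrt{TA/B}+(TA)^{1/3}\big),$$

up to $O(\ln^4T)$. The middle term has the shape of the budget term $\sqrt{T\mathcal A_T/B}$ of POMDR. For $\mathcal A_T$, later work improved that term to $\mathcal A_T/\sqrt B$. Theorem 2 shows that no such improvement is possible for kernel-target alignment.

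**Theorem 3 (Deterministic learners).** *Let $B\le\sqrt T/6$. For every deterministic learner with budget $B$, some sequence has $\kappa(\mathbf x_t,\mathbf x_t)=1$, $\rho_T\ge1-6B/\sqrt T$, and $y_tp_t\le0$ in every round.*

The theorem applies to POMDR, Ahpatron and the Forgetron. If $B=o(\sqrt T)$, each of them has loss at least $T$ on a sequence where RPB, with a single slot, has expected loss $o(T)$.

**Remark 1.** The threshold $\sqrt T$ has the right order. If $\kappa(\mathbf x,\mathbf x)=1$, then $\|\mathbf K_T\|_F\ge\sqrt T$. In the original scale, the vector $2u$ of Lemma 3 is a hypothesis $g$ with

$$\|g\|^2=4\rho_TT/\|\mathbf K_T\|_F\le4\sqrt T.$$

It has $L_T(g)\le(1-\rho_T)T$, because $\max\{0,1-2v\}\le(1-v)^2$. Liao et al. (2024) prove that, for $B\ge50$ and $\|g\|\le\sqrt B/4$, Ahpatron makes at most $\max\{4L_T(g),\,1.3L_T(g)+2\|g\|^2\}$ mistakes. With $B\ge64\sqrt T$, this is at most $4(1-\rho_T)T+8\sqrt T$.

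## 6 Extension: Centered Alignment

For a Gaussian kernel and balanced labels, we always have $\mathcal A_T\ge T/2$ and $\rho_T\le1/\sqrt2$, because the kernel is nonnegative. Centering removes this obstacle. Let $\mathbf J$ be the all-ones matrix and $\mathbf H=\mathbf I-\mathbf J/T$. Define

$$\rho^c_T=\frac{\mathbf Y^\top\mathbf H\mathbf K_T\mathbf H\mathbf Y}{\|\mathbf H\mathbf Y\|^2\,\|\mathbf H\mathbf K_T\mathbf H\|_F},\qquad A^c=(1-\rho_T^c)\|\mathbf H\mathbf Y\|^2\le(1-\rho^c_T)T.$$

The centered kernel depends on future instances, so RPB cannot be run on it.

*Centered RPB* uses $2B+1$ slots. It feeds $B$ slots with active positive examples, $B$ with active negative examples, and one *anchor* slot with all active examples. After round $t$, let $M_t^\pm$ be the two active counts, $\mu_t^\pm$ the mean features in the two groups of slots, and $r_t$ the anchor. The mean of an empty group is zero. With $n_t=\min\{M_t^+,M_t^-\}$, the score is

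$$s_t=n_{t-1}\big\langle\mu^+_{t-1}-\mu^-_{t-1},\ \phi_t-\phi_{r_{t-1}}\big\rangle,$$

and it is zero if $n_{t-1}=0$. The prediction is the sum of a bet on $s_t$ and a bet on the constant score $1$. Each bet has its own pair $(G,V)$, updated in active rounds.

**Theorem 4 (Centered alignment).**

*(i) For every kernel and sequence, centered RPB satisfies*

$$\mathbb E\hat L_T\le A^c+C\Big(\sqrt{TA^c/B}+(TA^c)^{1/3}\ln T+\sqrt T\ln^{5/2}T\Big).$$

*(ii) Let $T$ be even and $\rho\in(0,1)$. For every learner with budget $B$, some sequence for the Gaussian kernel has balanced labels, $\rho_T^c\ge\rho-1/T$, and*

$$\mathbb E\hat L_T\ge(1-\rho)T+\tfrac1{48}\min\{\rho T,\Psi(\rho)\}-2-8/\rho^2.$$

For $\rho$ bounded away from zero, the budget terms in (i) and (ii) agree up to a constant factor.

## 7 Extension: Batch Learning

For i.i.d. data the budget costs much less. The following elementary calculation is in the spirit of the Parzen window analyses cited in Section 2.

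**Proposition 1.** *Let $\kappa$ be bounded, and let $\rho=\mathbb E[yy'\kappa(\mathbf x,\mathbf x')]/\sqrt{\mathbb E\kappa(\mathbf x,\mathbf x')^2}$ for two independent examples. For $B$ i.i.d. examples, a distribution-dependent multiple of $g=\frac1B\sum_{i\le B}y_i\phi_i$ has expected hinge risk at most $(1-\rho)(1+1/B)$.*

*Proof.* Rescale so that $\mathbb E\kappa(\mathbf x,\mathbf x')^2=1$. The operator $\mathbb E[\phi\otimes\phi]$ then has Hilbert–Schmidt norm one. So $\mu=\mathbb E[y\phi]$ satisfies $\mathbb E\mu(\mathbf x)^2\le\|\mu\|^2=\rho$. It follows that

$$\mathbb E[yg(\mathbf x)]=\rho,\qquad\mathbb Eg(\mathbf x)^2\le v:=\frac{1+(B-1)\rho}{B}.$$

The expected risk of $2\rho g/v$ is at most

$$\mathbb E\big(1-\rho yg(\mathbf x)/v\big)^2\le1-\frac{\rho^2}v=(1-\rho)\Big(1+\frac{\rho}{1+(B-1)\rho}\Big)\le(1-\rho)\Big(1+\frac1B\Big).\qquad\square$$

So the rate $B^{-1/2}$ in Theorem 2 comes from non-stationarity. For i.i.d. data the cost of the budget is $O(1/B)$ per round.

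## 8 Conclusion

Kernel-target alignment alone guarantees online prediction with a budget independent of the margin and the horizon, provided the learner randomizes. We determined the leading term of the minimax loss exactly, and the remainder up to constant factors and an additive $O(\ln^4T)$.

The guarantees hold in expectation, for sequences fixed in advance. We have not optimized the constants or run experiments. We do not know whether the extra logarithmic factor and the $\sqrt T$ term in Theorem 4 are necessary.

## Appendix A: Basic Lemmas

Put $\Gamma=8\ln(T+1)$ and $z_t=y_t\phi_t$. Let $\mathbf Z$ be the Gram matrix of the $z_t$, with rows $\mathbf Z_\tau$. Define

$$\theta_t=\sum_{\tau\le t}c_\tau z_\tau,\qquad F^2=\sum_{\tau,t}c_\tau c_tZ_{\tau t}^2.$$

Let $\mathcal F_t$ be generated by the coins of the first $t$ rounds. Since the sequence is fixed, $c_t$ is $\mathcal F_{t-1}$-measurable.

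**Lemma 1 (Betting).** *Suppose $p_t$ is a sum of $k\le2$ bets, each updated in the active rounds. Then $\hat L_T\le M_T+k$, and each bet satisfies $|G_t|\le\sqrt{\Gamma V_t}$ after every round $t$.*

*Proof.* Let $\bar\Phi$ be the average of $\Phi(G\pm s,V+s^2)$. We claim that $\bar\Phi\le\Phi(G,V)+1$. If $V=0$, then $G=0$ and $\bar\Phi\le e^{1/4}$.

Otherwise rescale so that $V+s^2=1$, and put $x=s^2$ and $v=G^2/V$. Using $\cosh w\le e^{w^2/2}$,

$$\bar\Phi=e^{(G^2+x)/4}\cosh\frac{Gs}2\le\exp\Big(\frac v4(1-x)\Big(1+\frac x2\Big)+\frac x4\Big)\le\exp\Big(\Big(1-\frac x2\Big)\frac v4+\frac x2\cdot\frac12\Big).$$

This is at most $\max\{e^{v/4},e^{1/2}\}$, which proves the claim.

For $y=\pm1$ we have $Ty\operatorname{Bet}(G,V,s)=\Phi(G+ys,V+s^2)-\bar\Phi$. Summing over the active rounds and over the bets gives

$$\sum_{\text{bets}}\big(\Phi(G_t,V_t)-1\big)-kM_t\le T\sum_{\tau\le t}c_\tau y_\tau p_\tau\le TM_t.$$

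Since $\Phi\ge1$, the left inequality gives $\hat L_T=M_T-\sum_tc_ty_tp_t\le M_T+k$. The two inequalities together give $\Phi(G_t,V_t)\le(T+1)^2$, which is the second assertion. $\square$

**Lemma 2 (Reservoir).** *Let $B$ slots be fed in the rounds with $c_t=1$, where $c_t$ is $\mathcal F_{t-1}$-measurable and $M_T\le m$ for a fixed integer $m$. For a slot holding $r_t$ after round $t$, let $\mathbf a_t=M_t\mathbf e_{r_t}\in\mathbb R^T$, with $\mathbf a_t=0$ while it is empty. Then*

$$\mathbb E[\mathbf a_t\mid\mathcal F_{t-1}]=\mathbf a_{t-1}+c_t\mathbf e_t.\tag{2}$$

*Let $\bar{\mathbf a}_t$ be the average over the slots, and let $\xi_t=\sum_{\tau<t}(\bar a_{t-1}(\tau)-c_\tau)Z_{\tau t}$. Then $\mathbb E\boldsymbol\xi=0$, and for every fixed $\mathbf v\in\mathbb R^T$,*

$$\mathbb E\|\boldsymbol\xi\|^2\le\frac{4m}B\,\mathbb E\sum_\tau c_\tau\|\mathbf Z_\tau-\mathbf v\|^2.\tag{3}$$

*Proof.* Equation (2) follows from the overwriting probability $1/M_t$. Put $\mathbf g_\tau=\mathbf Z_\tau-\mathbf v$. For one slot,

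$$\mathbf X_t=\sum_{\tau\le t}(a_t(\tau)-c_\tau)\mathbf g_\tau$$

is a martingale by (2). It does not depend on $\mathbf v$, because its coefficients sum to zero.

Let $\omega_t=M_t\|\mathbf g_{r_t}\|^2$. The conditional variance of the $t$-th increment of $\mathbf X$ is

$$c_tM_{t-1}\|\mathbf g_t-\mathbf g_{r_{t-1}}\|^2\le2mc_t\|\mathbf g_t\|^2+2c_t\omega_{t-1}.$$

By (2), $\omega_t$ is a nonnegative submartingale with $\mathbb E\omega_T=\mathbb E\sum_\tau c_\tau\|\mathbf g_\tau\|^2$.

Let $\pi_j$ be the round preceding the $j$-th feeding, or $T$ if there is no such feeding. It is a stopping time because $c_t$ is predictable. Hence

$$\mathbb E\sum_tc_t\omega_{t-1}\le\sum_{j\le m}\mathbb E\omega_{\pi_j}\le m\,\mathbb E\omega_T,$$

and so $\mathbb E\|\mathbf X_T\|^2\le4m\,\mathbb E\omega_T$.

Different slots have conditionally independent increments, so averaging divides this bound by $B$. Finally, $\xi_t$ is the $t$-th coordinate of the average $\bar{\mathbf X}_{t-1}$. Thus $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2\le\mathbb E\bar X_T(t)^2$. Summing over $t$ gives (3). $\square$

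For a unit vector $u$, put $f_t=\langle u,z_t\rangle$ and $\mathbf R=\mathbf Z-\mathbf f\mathbf f^\top\succeq0$. We use the following condition, for numbers $A\ge0$ and $0<Q\le T$:

$$\|\mathbf f\|^2\le Q,\qquad\|\mathbf 1-\mathbf f\|^2+\frac{\|\mathbf R\|_F^2}{2Q}\le A.\tag{4}$$

**Lemma 3 (Slack).** *If $\rho_T>0$, then after rescaling $\kappa$, some $u$ satisfies (4) with $Q=\rho_TT$ and $A=T-Q$.*

*Whenever (4) holds, the slack $\Lambda=\|\mathbf 1-\mathbf c-\mathbf f\|^2+\|\mathbf R\|_F^2/(2Q)$ satisfies*

- *(a) $M_T+\Lambda\le A+2\|\theta_T\|$;*
- *(b) $F^2\le\sum_\tau c_\tau\|\mathbf Z_\tau\|^2\le4Q\Lambda$.*

*Moreover,*

- *(c) $\|\mathbf Z-\mathbf J\|_F\le4\sqrt{AT}$;*
- *(d) $\|\theta_T\|\ge M_T/2$ if $M_T\ge4A$.*

*Proof.* Rescale so that $\|\mathbf Z\|_F=Q=\rho_TT$. Then $\|\sum_tz_t\|^2=Q^2$. Take $u=\sum_tz_t/Q$, so that $\langle\mathbf 1,\mathbf f\rangle=Q$.

Since $\mathbf R\succeq0$, we have $Q^2\ge\|\mathbf f\|^4+\|\mathbf R\|_F^2$. Therefore $\|\mathbf f\|^2\le Q-\|\mathbf R\|_F^2/(2Q)$. Now (4) follows from $\|\mathbf 1-\mathbf f\|^2=T-2Q+\|\mathbf f\|^2$.

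(a) Expand $\|\mathbf 1-\mathbf c-\mathbf f\|^2=\|\mathbf 1-\mathbf f\|^2-M_T+2\langle\mathbf c,\mathbf f\rangle$, and use $\langle\mathbf c,\mathbf f\rangle=\langle u,\theta_T\rangle$.

(b) The sum is at most $2\|\mathbf f\|^2\sum_\tau c_\tau f_\tau^2+2\|\mathbf R\|_F^2$. Also $\sum_\tau c_\tau f_\tau^2\le\|\mathbf 1-\mathbf c-\mathbf f\|^2$.

(c) We have $\|\mathbf f\mathbf f^\top-\mathbf J\|_F\le(\|\mathbf f\|+\sqrt T)\|\mathbf 1-\mathbf f\|\le2\sqrt{AT}$ and $\|\mathbf R\|_F\le\sqrt{2AT}$.

(d) We have $\|\theta_T\|\ge\langle\mathbf c,\mathbf f\rangle\ge M_T-\sqrt{M_TA}$. $\square$

The *$m$-truncated run* freezes the state after the $m$-th active round and sets $c_t=0$ from then on. Scores are still computed from the frozen slots. We write $M=\min\{M_T,m\}$ for its number of active rounds, and keep $M_T$ for the true run. Lemmas 2 and 3 apply to the truncated run, with $M$ in place of $M_T$, as does $|G_t|\le\sqrt{\Gamma V_t}$. For RPB,

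$$y_ts_t=\langle\theta_{t-1},z_t\rangle+\xi_t.$$

**Lemma 4 (Norm of the active sum).** *If $m\ge\Gamma^4$, the $m$-truncated run of RPB satisfies*

$$\|\theta_T\|^2\le C\sqrt m\,F+C\Gamma^{3/2}\|\boldsymbol\xi\|-2\langle\mathbf c,\boldsymbol\xi\rangle.$$

*Proof.* Let $N^2=\sum_tc_t\langle\theta_{t-1},z_t\rangle^2$. Cauchy–Schwarz gives $N\le\sqrt mF$ and $\sum_tc_tZ_{tt}\le\sqrt mF$. Also $\sqrt{V_T}\le N+\|\boldsymbol\xi\|$. By Lemma 1,

$$\begin{aligned}\|\theta_t\|^2&=\sum_{\tau\le t}c_\tau(Z_{\tau\tau}+2y_\tau s_\tau-2\xi_\tau)\\&\le\sqrt mF+2\sqrt\Gamma\,(N+\|\boldsymbol\xi\|)-2\sum_{\tau\le t}c_\tau\xi_\tau.\end{aligned}\tag{5}$$

In particular, $\vartheta:=\max_t\|\theta_t\|^2\le3\sqrt{\Gamma m}F+4\sqrt m\|\boldsymbol\xi\|$.

We use this to improve the bound on $N$. Split the active rounds into at most $2\Gamma$ consecutive blocks of size at most $\lceil m/\Gamma\rceil$. For a block $I$, let $\theta^I$ be the value of $\theta$ just before it, and let $F_I$ be the Frobenius norm of its Gram matrix. Then

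$$\sum_{t\in I}\langle\theta^I,z_t\rangle^2\le\vartheta F_I,\qquad\sum_{t\in I}\langle\theta_{t-1}-\theta^I,z_t\rangle^2\le\frac m\Gamma F_I^2.$$

The first inequality bounds an operator norm by a Frobenius norm. The second is Cauchy–Schwarz.

Since $\sum_IF_I^2\le F^2$, we have $\sum_IF_I\le\sqrt{2\Gamma}F$. Using $\Gamma^2\le\sqrt m$,

$$\Gamma N^2\lesssim\Gamma^{3/2}\vartheta F+mF^2\lesssim mF^2+\Gamma^{3/2}\sqrt mF\|\boldsymbol\xi\|\lesssim mF^2+\Gamma^3\|\boldsymbol\xi\|^2.$$

Substitute this into (5) with $t=T$. $\square$

## Appendix B: Proof of Theorem 1

Lemma 1 gives $\hat L_T\le M_T+1\le T+1$, which settles $\rho=0$. Suppose $\rho_T>0$, and rescale as in Lemma 3. In Steps 1–3, put $Q=\rho_TT$, $A=T-Q$ and $\Psi=\Psi(\rho_T)$.

**Step 1: the truncated run.** Fix an integer $m\ge\Gamma^4$. Put $\sigma=\mathbb E\Lambda$ and $\beta=\sqrt{mQ/B}$. Lemma 3(b) and (3) with $\mathbf v=0$ give

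$$\mathbb EF^2\le4Q\sigma,\qquad\mathbb E\|\boldsymbol\xi\|^2\le16\beta^2\sigma.$$

The vector $\mathbf 1-\mathbf f$ is deterministic and $\mathbb E\boldsymbol\xi=0$. Therefore

$$-\mathbb E\langle\mathbf c,\boldsymbol\xi\rangle=\mathbb E\langle\mathbf 1-\mathbf c-\mathbf f,\boldsymbol\xi\rangle\le\sqrt{\sigma\,\mathbb E\|\boldsymbol\xi\|^2}\lesssim\beta\sigma.\tag{6}$$

Lemma 4 now gives $\mathbb E\|\theta_T\|^2\lesssim\beta\sigma+\sqrt{\sigma(mQ+\Gamma^3\beta^2)}$. By Lemma 3(a) and Jensen's inequality,

$$\mathbb EM\le A-\sigma+C\sqrt{\beta\sigma}+C\sigma^{1/4}(mQ+\Gamma^3\beta^2)^{1/4}.$$

By Young's inequality, the last two terms sum to at most $\sigma+C\beta+C(mQ+\Gamma^3\beta^2)^{1/3}$. Since $\Gamma\beta^{2/3}\le\beta+\Gamma^3$,

$$\mathbb E\min\{M_T,m\}\le A+C\big(\sqrt{mQ/B}+(mQ)^{1/3}+\Gamma^3\big).\tag{7}$$

**Step 2: the tail.** Let $m\ge m_1:=C_1(A+(AT)^{1/3}+\Gamma^4)$, where $C_1\ge4$ is a large universal constant. In the $m$-truncated run, Lemma 3(c) and (3) with $\mathbf v=\mathbf 1$ give

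$$F\le m+4\sqrt{AT},\qquad\mathbb E\|\boldsymbol\xi\|^2\le64mAT/B.$$

On the event $M_T\ge m$, Lemmas 3(d) and 4 give

$$m^2/4\le C\sqrt m\,\big(m+\sqrt{AT}+\|\boldsymbol\xi\|\big).$$

For large $C_1$, this forces $\|\boldsymbol\xi\|\gtrsim m^{3/2}$. Markov's inequality yields

$$\Pr(M_T\ge m)\lesssim\frac{AT}{Bm^2}.$$

Put $m_0=\lceil m_1+\sqrt{AT/B}\rceil$. Summing over $m>m_0$,

$$\mathbb EM_T\le\mathbb E\min\{M_T,m_0\}+C\sqrt{AT/B}.\tag{8}$$

**Step 3: combining the bounds.** We claim that

$$\mathbb EM_T\le A+C(\Psi+\Gamma^4).\tag{9}$$

- **Case 1: $\rho_T<1/2$.** Here $T\le2A$. If $T<\Gamma^4$, then (9) is trivial. Otherwise apply (7) with $m=T$.
- **Case 2: $\rho_T\ge1/2$.** Here $T\le2Q$, so $m_0\lesssim A+\Psi+\Gamma^4$, and the last term of (8) is $O(\Psi)$. If $A\le\Psi+\Gamma^4$, bound the minimum in (8) by $m_0$. Otherwise $m_0\lesssim A$, and we apply (7) with $m=m_0$.

**Step 4: general $\rho\le\rho_T$.** Let $C_2\ge1$ be the constant in (9). Note that $\Psi(\rho_T)\le(\rho_T/\rho)\Psi(\rho)$. If $C_2\Psi(\rho)\le\rho T$, it follows that

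$$(1-\rho_T)T+C_2\Psi(\rho_T)\le(1-\rho)T+C_2\Psi(\rho),$$

and (9) proves the theorem. Otherwise $\rho T\le C_2\min\{\rho T,\Psi(\rho)\}$, and the bound $\hat L_T\le T+1$ suffices. $\square$

## Appendix C: Proof of Theorem 2

Put $Q=\rho T$, $A=T-Q$ and $\psi=\min\{Q,\Psi(\rho)\}$. The case $\rho=1$ is trivial. For $\rho=0$, use zero instances with random labels. Assume now that $0<\rho<1$.

**Construction.** Take integers $1\le h\le N\le T$ and a number $a\in[0,1]$. Put $N'=T-N$, $n=2h$ and $u=\mathbf 1/\sqrt n\in\mathbb R^n$.

Divide the first $N$ rounds into blocks of length $h$, of which the last may be shorter. In each block, independently, draw indices $i_t$ uniformly without replacement from $\{1,\ldots,n\}$. With independent uniform labels, set

$$\mathbf x_t=y_t\,a\sqrt n\,\mathbf e_{i_t}\quad(t\le N),\qquad\mathbf x_t=y_tu\quad(t>N).$$

Each index occurs at most $2N/h$ times, so at most $2N^2/h$ ordered pairs of rounds share an index. Also $\mathbf Y^\top\mathbf K_T\mathbf Y\ge\langle\sum_tz_t,u\rangle^2$. Every realization therefore satisfies

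$$\rho_TT\ge\frac{(N'+aN)^2}{\sqrt{N'^2+2a^2NN'+8ha^4N^2}}.\tag{10}$$

Fix $t\le N$ and condition on the past and on the learner's coins. The index $i_t$ is uniform on at least $h$ values. At most $B$ of these belong to stored examples, and none does if $h=N$. If $i_t$ is not a stored index, the observed kernel values do not depend on $y_t$, so the expected loss is at least one. Hence

$$\mathbb E\hat L_T\ge N(1-B/h),\qquad\text{and}\qquad\mathbb E\hat L_T\ge N\ \text{ if }h=N.\tag{11}$$

It remains to choose parameters for which (10) is at least $Q$ and (11) gives the claimed loss. Averaging then provides a fixed sequence. Let $\Delta=\psi/24$.

**Case 1: $A\le\Delta$.** If $\psi<6$, the claimed bound is negative. Otherwise take $N=\lfloor\psi/6\rfloor$, $h=\min\{N,2B\}$ and $a=1$.

Since $N\le\frac13\max\{\sqrt{AT/B},(AT)^{1/3}\}$, we have $4hN^2\le AT$. So (10) is at least

$$\frac{T^2}{\sqrt{T^2+8hN^2}}\ge T-\frac{4hN^2}T\ge Q.$$

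By (11), the loss is at least $N/2\ge2\Delta-1/2\ge A+\Delta-1/2$.

**Case 2: $A>\Delta$ and $\Delta<1$.** If $A<1$, the claimed bound is negative. Otherwise take $a=0$ and $h=N=\lfloor A\rfloor$. Then (10) equals $N'\ge Q$, and the loss is at least $A-1\ge A+\Delta/2-2$.

**Case 3: $A>\Delta\ge1$.** Take

$$N=\lfloor A+\Delta\rfloor,\qquad a=1-A/N,\qquad h=\min\{N,\lceil2NB/\Delta\rceil\}.$$

Then $N\ge A$, $a\le1/2$, $aN\le\Delta$, $N'+aN=Q$ and $N'\ge Q/2$.

We have $h\le\min\{N,3NB/\Delta\}$ and $\Delta\le\frac1{12}\max\{\sqrt{AQ/B},(AQ)^{1/3}\}$. Whichever term attains the maximum, it follows that $16h\Delta^3\le N^2Q$. Hence

$$8ha^4N^2\le aN\cdot\frac{8h\Delta^3}{N^2}\le aNN',\qquad2a^2NN'\le aNN'.$$

The denominator of (10) is thus at most $N'+aN$, so $\rho_TT\ge Q$. By (11), the loss is at least $N-\Delta/2\ge A+\Delta/2-1$. $\square$

## Appendix D: Proof of Theorem 3

Use the linear kernel on a space with orthonormal basis $u,\mathbf e_1,\ldots,\mathbf e_T$. Put $\lambda=(2B\sqrt T)^{-1/2}$, so that $B\lambda\le1/2$.

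We simulate the learner and construct unit vectors $z_t$ with $\langle z_t,u\rangle=\sqrt\lambda$ and $z_t\perp z_\tau$ for all $\tau\in S_t$. Suppose this has been done before round $t$. If $\tau<\tau'$ both lie in $S_t$, then $\tau\in S_{\tau'}$. So the stored vectors are orthonormal. Set

$$\lambda_t=\frac{\lambda}{1-|S_t|\lambda},\qquad z_t=\lambda_t\Big(\frac u{\sqrt\lambda}-\sum_{\tau\in S_t}z_\tau\Big)+\sqrt{1-\lambda_t}\,\mathbf e_t.$$

Here $\lambda\le\lambda_t\le\lambda(1+2B\lambda)\le2\lambda\le1$. The vector in parentheses has squared norm $1/\lambda_t$ and is orthogonal to the stored vectors. So $\|z_t\|=1$, and a direct calculation gives $\langle z_t,u\rangle=\sqrt\lambda$.

Present $\mathbf x_t=y_tz_t$. The learner observes an identity kernel matrix for either value of $y_t$. We can therefore choose $y_t$ so that $y_tp_t\le0$.

For $r<t$,

$$Z_{rt}=\lambda_t\Big(1-\sum_{\tau\in S_t}Z_{r\tau}\Big).$$

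This is zero if $r\in S_t$. By induction on $t$, all off-diagonal entries lie in $[0,2\lambda]$, and $|Z_{rt}/\lambda-1|\le2B\lambda$ if $r\notin S_t$. Counting the diagonal, the stored pairs and the remaining pairs separately,

$$\|\mathbf Z/\lambda-\mathbf J\|_F^2\le T/\lambda^2+2BT+4B^2\lambda^2T^2\le6BT^{3/2}.$$

Since $\rho_T$ is the cosine between $\mathbf Z$ and $\mathbf J$,

$$1-\rho_T\le1-\rho_T^2=\min_{\alpha}\frac{\|\alpha\mathbf Z-\mathbf J\|_F^2}{T^2}\le\frac{6B}{\sqrt T}.\qquad\square$$

## Appendix E: Proof of Theorem 4

### Part (i)

**Normalization.** The predictions do not change if all features are translated by one vector or multiplied by one positive number. We use this freedom to obtain (4) with $Q=T$ and $A=A^c+1$.

First center the features. Let $\bar y$ be the mean label, $\tilde{\mathbf y}=\mathbf H\mathbf Y$ and $P=\rho^c_T\|\tilde{\mathbf y}\|^2\le T$.

If $P>0$, rescale so that the centered Gram matrix has Frobenius norm $P$. Then $u=\sum_t\tilde y_t\phi_t/P$ is a unit vector. With $g_t=\langle u,\phi_t\rangle$, the calculation in Lemma 3 gives

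$$\|\mathbf g\|^2\le P,\qquad\|\tilde{\mathbf y}-\mathbf g\|^2+\frac{\|\mathbf R\|_F^2}{2P}\le A^c.$$

If $P=0$, adjoin a unit vector $u$ orthogonal to all features, so that $\mathbf g=0$, and rescale so that $\|\mathbf R\|_F\le1$.

In both cases, now add $\bar yu$ to every feature. This leaves $\mathbf R$ unchanged and makes $f_t=y_t(g_t+\bar y)$. Thus $\|\mathbf 1-\mathbf f\|=\|\tilde{\mathbf y}-\mathbf g\|$ and $\|\mathbf f\|^2=\|\mathbf g\|^2+T\bar y^2\le T$, which gives (4).

**Decomposition.** Consider the $m$-truncated run for any integer $m\ge1$. Put $W=\mathbb E\sum_\tau c_\tau\|\mathbf Z_\tau\|^2$ and $D_t=M_t^+-M_t^-$. Lemma 1 for the constant score gives $|D_t|\le\sqrt{\Gamma M_t}$.

Let $\mu_t^*$ be the slot mean of the class with the larger active count. Define

$$w_t=M_t^+\mu_t^+-M_t^-\mu_t^-=n_t(\mu_t^+-\mu_t^-)+D_t\mu_t^*,$$

$$\xi_t=\langle w_{t-1}-\theta_{t-1},z_t\rangle,\qquad b_t=D_{t-1}\langle\mu^*_{t-1},\phi_t\rangle,\qquad o_t=n_t\langle\mu_t^+-\mu_t^-,\phi_{r_t}\rangle.$$

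Applying Lemma 2 to each class shows that $\mathbb E\boldsymbol\xi=0$ and that (3) holds up to a constant factor.

We have $\langle\theta_{t-1},z_t\rangle=y_t(s_t+b_t+o_{t-1})-\xi_t$. Expanding as in (5) gives $\|\theta_T\|^2\le\Xi-2\langle\mathbf c,\boldsymbol\xi\rangle$, where

$$\Xi=\sqrt mF+2\sqrt{\Gamma V_T}+2\sqrt m\|\mathbf b\|+2\Big|\sum_tc_ty_to_{t-1}\Big|.$$

Here $V_T$ belongs to the bet on $s_t$, and

$$\sqrt{V_T}\le\sqrt mF+\|\boldsymbol\xi\|+\|\mathbf b\|+\sqrt m\max_t|o_t|.$$

We will show that

$$\mathbb E\Xi\lesssim\sqrt{\Gamma^3mW}.\tag{12}$$

We already have $\mathbb EF^2\le W$ and $\mathbb E\|\boldsymbol\xi\|^2\lesssim mW/B$.

**The term $\mathbf b$.** The larger count is at least $M_{t-1}/2$. By Jensen's inequality,

$$b_t^2\le2\Gamma\sum_\tau\big(\bar a^+_{t-1}(\tau)+\bar a^-_{t-1}(\tau)\big)Z_{\tau t}^2,$$

where $\bar{\mathbf a}^\pm$ are the averaged weight vectors of the two classes. By (2), $\mathbb E\|\mathbf b\|^2\le2\Gamma W$.

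**The term $o_t$.** It equals $1/B$ times a signed sum of $2B$ processes $q_t=n_t\langle\phi_{r^i_t},\phi_{r_t}\rangle$, one for each class slot $i$. Fix such a slot. Let $\mathbf a_t$ be its weight vector and $\mathbf a'_t$ that of the anchor. Then

$$q_t^2\le X_t:=\sum_{\tau,\tau'}a_t(\tau)a'_t(\tau')Z_{\tau\tau'}^2.$$

The two slots use independent coins. By (2), each product $a_t(\tau)a'_t(\tau')$ is therefore zero before round $\max\{\tau,\tau'\}$ and a nonnegative martingale from then on. Its mean is at most $\mathbb Ec_{\min\{\tau,\tau'\}}$. So $X_t$ is a submartingale with $\mathbb EX_T\le2W$.

Let $q^*=\max_t|q_t|$. Doob's inequality gives $\Pr(q^*\ge x)\le2W/x^2$, and hence $\|q^*\|_{L^{3/2}}\lesssim\sqrt W$. In particular, $\mathbb E\max_t|o_t|\lesssim\sqrt W$.

Let $\nu$ be the total number of overwrites of the two slots. For each slot, the number of overwrites is dominated by a sum of independent Bernoulli variables with means $1,1/2,\ldots,1/T$. Thus $\|\nu+1\|_{L^3}\lesssim\Gamma$.

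Between overwrites, $q_t$ is a fixed multiple of the nonnegative, nondecreasing sequence $n_t$. Also $c_ty_t=D_t-D_{t-1}$. Summation by parts on each such interval gives

$$\Big|\sum_tc_ty_tq_{t-1}\Big|\le2(\nu+1)\,q^*\max_t|D_t|\le2(\nu+1)\,q^*\sqrt{\Gamma m}.$$

By Hölder's inequality, the expectation is $O(\sqrt{\Gamma^3mW})$. This proves (12).

**Conclusion.** Let $\sigma=\mathbb E\Lambda$. Lemma 3(b) gives $W\le4T\sigma$. Combining (12) with the argument of (6),

$$\mathbb E\|\theta_T\|^2\lesssim\sqrt{\Gamma^3mT\sigma}+\sigma\sqrt{mT/B}.$$

Lemma 3(a), with Jensen's and Young's inequalities, then gives

$$\mathbb E\min\{M_T,m\}\le A+C\big(\sqrt{mT/B}+\Gamma(mT)^{1/3}\big).\tag{13}$$

For $m\ge4A$, Lemma 3(c) gives $W\lesssim mT$, and (3) with $\mathbf v=\mathbf 1$ gives $\mathbb E\|\boldsymbol\xi\|^2\lesssim mAT/B$. On the event $M_T\ge m$, Lemma 3(d) gives $m^2/4\le\Xi+2\sqrt m\|\boldsymbol\xi\|$. By Markov's inequality,

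$$\Pr(M_T\ge m)\lesssim\frac{\sqrt{\Gamma^3T}}m+\frac{AT}{Bm^2}.$$

Put $m_0=\lceil4A+\sqrt{AT/B}\rceil$ and sum over $m_0<m\le T$:

$$\mathbb EM_T\le\mathbb E\min\{M_T,m_0\}+C\big(\sqrt{AT/B}+\Gamma^{5/2}\sqrt T\big).$$

If $A\le\sqrt{AT/B}$, bound the minimum by $m_0\lesssim\sqrt{AT/B}$. Otherwise $m_0\lesssim A$, and we apply (13). Since $A=A^c+1$ and $\hat L_T\le M_T+2$, part (i) follows.

### Part (ii)

We may assume that the claimed bound is positive, since otherwise a balanced sequence on two points, one for each label, suffices. Use the construction of Appendix C. In all three cases $N'\ge Q/2$, and only the first $N$ rounds contribute to (11). We may assume $|p_t|\le1$, because clipping does not increase the loss.

By Chebyshev's inequality, $|\sum_{t\le N}y_t|\le N'$ except with probability at most $4/(\rho^2T)$. On this event we can choose the last $N'$ labels so that $\sum_ty_t=0$, since $T$ is even. Discarding the other realizations lowers the bound on the expected loss by at most $2T\cdot4/(\rho^2T)=8/\rho^2$.

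For balanced labels, $\mathbf H\mathbf Y=\mathbf Y$ and $\|\mathbf H\mathbf K_T\mathbf H\|_F\le\|\mathbf K_T\|_F$. So the linear kernel has $\rho_T^c\ge\rho_T\ge\rho$.

Finally, multiply all instances by $\delta>0$, and let $\mathbf K^\delta$ be their matrix for the kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. A first-order expansion gives

$$\delta^{-2}\,\mathbf H\mathbf K^\delta\mathbf H\to\mathbf H\mathbf K_T\mathbf H\qquad\text{as }\delta\to0.$$

There are finitely many realizations, so one small $\delta$ makes the centered alignment at least $\rho-1/T$ for all of them. The distance between two early instances with different indices does not depend on their labels, so (11) remains valid. $\square$
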